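# The sample complexity of boosting a stable weak learner

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many examples are needed to boost a weak learner about which we know only its edge $\gamma$ and its $L_1$-stability $\lambda\ge1$. We consider noiseless labels, and boosters that call the weak learner on reweightings of their training set. For small $\gamma$ and a fixed small error rate, the answer is $\min\{\lambda^2/\gamma^2,\ \lambda/\gamma^3\}$. This is tight up to a constant when $\lambda\le 1/(\gamma\ln(1/\gamma))$, and up to a factor of order $\ln(1/\gamma)$ otherwise. The lower bound allows any number of calls and any way of combining the hypotheses. The first upper bound comes from a booster that adds Gaussian noise to its margins. For a bounded Lipschitz loss and a fixed noise level, its generalization error after $T$ rounds on $m$ examples is $O(\lambda\sqrt{T/m})$, with an exponential tail. This last bound holds even when the labels are noisy.

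## 1 Introduction

We study boosting when algorithmic stability is the only control on the complexity of the weak learner. In particular, we show that a weak learner with stability $\lambda$ and edge $\gamma$ is about as hard to boost as a base class of VC dimension $\min\{\lambda^2,\lambda/\gamma\}$.

Kutin and Niyogi [13] introduced this setting. They proved that AdaBoost [8] generalizes if its base learner is $L_1$-stable and satisfies a weakness condition, even when the VC dimension is infinite. Their bound grows like $2^{T^2}$ in the number of rounds $T$, whereas VC bounds require a sample size only linear in $T$. They asked whether this dependence can be improved, which boosting algorithms preserve stability, and whether stability can give better bounds than VC theory. Gao and Zhou [9] later studied a relaxed notion of stability for binary-valued base learners.

The VC side of this comparison is now well understood. Larsen and Ritzert [14] showed that the optimal sample size for error $\epsilon$ is of order $d/(\gamma^2\epsilon)$, for a base class of VC dimension $d=\Omega(\ln(1/\gamma))$. Høgsgaard [11] gave a tight bound for AdaBoost itself. For weak learners that use $k$ examples, Freund [7] showed that about $k/\gamma^2$ examples suffice. Blanc, Hayderi, Koch and Tan [1] proved this nearly optimal when the weak learner is only guaranteed to work on smooth distributions.

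Our main result is Theorem 5.4, which gives the corresponding answer for stability. Let $m(\lambda,\gamma,\epsilon)$ be the number of noiseless examples needed by the best booster that calls the weak learner on reweightings of its training set. For $\lambda\ge1$ and sufficiently small $\gamma$ and $\epsilon$,

$$
\frac{c}{\gamma^2\epsilon}\min\Big\{\lambda^2,\frac{\lambda}{\gamma\ln(1/\gamma)}\Big\}
\ \le\ m(\lambda,\gamma,\epsilon)\ \le\
\frac{C\ln^2(1/\epsilon)}{\gamma^2\epsilon}\min\Big\{\lambda^2,\frac{\lambda}{\gamma}\Big\}.
$$

The proof has three parts:

1. Theorem 3.2: A booster with noisy margins generalizes once $m$ is of order $\lambda^2T$.
2. Theorem 4.3: This booster attains the rate $\lambda^2/\gamma^2$, and boosting by filtering attains $\lambda/\gamma^3$.
3. Theorem 5.3: Apart from the logarithms, no booster beats the better of these two.

In the analysis of [13], changing one example changes the weights of all the others, and this change compounds from round to round. With noise, we can compare two runs in which the other weights are *identical*, paying in relative entropy. These payments add over the rounds instead of multiplying. The use of noise to obtain generalization under composition comes from differential privacy [6], and Dwork and Feldman [5] obtained private predictions by perturbing a stable learner. In contrast to private boosting [3], we do not need the weak learner to be private, and the hypotheses in our vote are not perturbed.

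The rate $\lambda/\gamma^3$ follows from known ideas [2, 7]. What is new is that the third power of $1/\gamma$ cannot be avoided. For the lower bound, we hide the edge of the weak learner beneath a random skew-symmetric matrix. The matrix cancels exactly in the weighted training error, but masks the labels of unseen points. The difficulty is to magnify it by a large factor while keeping the hypotheses bounded and stable, since simple clipping destroys the cancellation. Lemma 5.2 resolves this.

Our upper bounds concern modified boosters. We do not improve the bound of [13] for AdaBoost itself, although our lower bound applies to it.

## 2 Preliminaries

We define stability in Section 2.1, and our model of boosting in Section 2.2. Throughout, $c$, $C$ and $\gamma_0$ denote positive absolute constants.

### 2.1 Stable learning algorithms

Let $\mathcal X$ be a countable set, and let $\mathcal Z=\mathcal X\times\{-1,1\}$. A *hypothesis* is a function $h:\mathcal X\to[-1,1]$. A *learning algorithm* $A$ maps each finitely supported distribution $p$ on $\mathcal Z$ to a hypothesis $h_p$. We write $\|\cdot\|$ for the $L_1$-norm of a signed measure.

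**Definition 2.1 (Kutin and Niyogi [13])** The algorithm $A$ is *$\lambda$-stable* if, for all $p$, $q$ and $x$,

$$|h_p(x)-h_q(x)|\le\lambda\|p-q\|.$$

**Note 2.2** In [13], hypotheses take values in $[0,1]$. Our convention changes $\lambda$ by a factor of 2.

We will need to apply a learner to weights that do not sum to 1.

**Lemma 2.3** *Let $A$ be $\lambda$-stable, and let $\omega:[0,\infty)\to[0,\infty)$ be $r$-Lipschitz with $\omega(0)=0$. For a finitely supported nonnegative measure $w$, put $F_w=\omega(\|w\|)\,h_{w/\|w\|}$, with $F_0=0$. Then*

$$|F_w(x)-F_{w'}(x)|\le r(1+2\lambda)\|w-w'\|.$$

**Proof:** This is clear if either measure is zero. Otherwise, let $p,p'$ be the normalized measures. We have

$$\|w'\|\,\|p-p'\|\le\big|\|w'\|-\|w\|\big|+\|w-w'\|\le2\|w-w'\|.$$

The difference we want to bound is at most $r\big|\|w\|-\|w'\|\big|+r\|w'\|\,\lambda\|p-p'\|$. ∎

### 2.2 Boosting

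A distribution on $\mathcal Z$ is *labeled by* a target $f:\mathcal X\to\{-1,1\}$ if it is supported on pairs $(x,f(x))$. The *edge* of $h$ on a distribution $D$ is $\mathbf E_{(x,y)\sim D}[y\,h(x)]$.

**Definition 2.4** The algorithm $A$ has *edge $\gamma$ for $f$* if $h_p$ has edge at least $\gamma$ on $p$, for every finitely supported $p$ labeled by $f$.

**Definition 2.5** A *booster* is a randomized procedure that receives a training set $S\sim D^m$. It may call $A$ any number of times on distributions supported on $S$, and it sees each hypothesis in full. It has no other access to $A$. It outputs an arbitrary classifier $H:\mathcal X\to\{-1,1\}$, whose *error* is $\Pr_{(x,y)\sim D}(H(x)\ne y)$.

This covers boosting by reweighting, by resampling and by filtering.

**Definition 2.6** We let $m(\lambda,\gamma,\epsilon)$ be the least $m$ such that, for every $\mathcal X$, some booster using $m$ examples has expected error at most $\epsilon$ whenever $A$ is $\lambda$-stable, $A$ has edge $\gamma$ for $f$, and $D$ is labeled by $f$.

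## 3 Noise and generalization error

In this section $A$ is $\lambda$-stable with $\lambda\ge1$, and $D$ is any distribution on $\mathcal Z$. We assume nothing about the edge or the weakness of $A$.

### 3.1 Definition of NoisyBoost

Let $\phi(u)=\min\{1,\max\{0,1-u\}\}$. Bounded weights of this kind go back to Impagliazzo [12]; see also [15].

The input is $S=(z_1,\dots,z_m)$, where $z_i=(x_i,y_i)$. The parameters are a number of rounds $T$, a step size $\alpha\in(0,1]$ and a noise level $\sigma\in(0,1]$. Set $u_i^0=0$ for all $i$. For $t=1,\dots,T$:

1. Let $w^t=\sum_i\phi(u_i^{t-1})\,\delta_{z_i}$, where $\delta_z$ is the unit mass at $z$.
2. Call $A$, and let $g_t=(\|w^t\|/m)\,h_{w^t/\|w^t\|}$. If $w^t=0$, let $g_t=0$.
3. Draw independent standard Gaussians $\xi_i^t$, and let $u_i^t=u_i^{t-1}+\alpha\,(y_ig_t(x_i)+\sigma\xi_i^t)$.

The output after $t$ rounds is $G_t=\alpha(g_1+\dots+g_t)$. Our bounds are stated in terms of

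$$\rho=\frac{18\lambda^2T}{\sigma^2m}.$$

### 3.2 Changing one example

Let $S$ and $S'$ differ only in the $i$th example. The *transcript* of a run is the sequence $\pi^1,\dots,\pi^T\in\mathbb R^m$ given by

$$\pi_j^t=y_jg_t(x_j)+\sigma\xi_j^t\quad(j\ne i),\qquad \pi_i^t=\sigma\xi_i^t.$$

By induction, $g_t$ is a function of the training set and of $\pi^1,\dots,\pi^{t-1}$. We write $g_t$ and $g'_t$ for the hypotheses obtained from $S$ and $S'$ *with the same transcript*. Let $P$ and $P'$ be the laws of the transcript on inputs $S$ and $S'$, and let $\Lambda=\ln(dP/dP')$.

**Lemma 3.1** *For every transcript and every $x$, we have $|G_T(x)-G'_T(x)|\le\rho/3$. Moreover, for all $s\ge0$,*

$$\mathbf E_P[\Lambda]\le\rho,\qquad \mathbf E_P[e^{s\Lambda}]\le e^{\rho s(s+1)}.$$

**Proof:** For $j\neq i$, the margin $u_j^t=\alpha(\pi_j^1+\dots+\pi_j^t)$ is the same in both runs. The two weight measures thus differ only in their $i$th terms, and are at distance at most 2. By Lemma 2.3, in every round,

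$$|g_t(x)-g'_t(x)|\le6\lambda/m.$$

Hence $|G_T(x)-G_T'(x)|\le6\lambda\alpha T/m\le\rho/3$.

Given the earlier rounds, $\pi^t$ is Gaussian with covariance $\sigma^2I$ under both laws. The squared distance between the two means is at most $36\lambda^2/m$. So, under $P$, the contribution of round $t$ to $\Lambda$ is conditionally Gaussian with mean $v$ and variance $2v$, for some $0\le v\le\rho/T$. Its moment generating function at $s$ is $e^{vs(s+1)}$. Both claims follow by conditioning on one round at a time. ∎

### 3.3 The generalization error of NoisyBoost

Fix a 1-Lipschitz loss $\ell:\mathbb R\to[0,1]$, and write $\ell(G,z)=\ell(yG(x))$ for $z=(x,y)$. Let $\mathrm{Err}_D(G)$ and $\mathrm{Err}_S(G)$ be the averages of $\ell(G,z)$ over $D$ and over $S$.

**Theorem 3.2** *Let $\Delta=\mathrm{Err}_D(G_T)-\mathrm{Err}_S(G_T)$. Over the choice of $S\sim D^m$ and the noise,*

$$|\mathbf E\Delta|\le\sqrt{\rho/2}+\rho/3,\tag{1}$$

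*and, for all $\tau>0$,*

$$\Pr\big(|\Delta|\ge8\sqrt\rho+\tau\big)\le2\exp\Big(-\frac{\tau^2}{12\rho}\Big)=2\exp\Big(-\frac{\sigma^2\tau^2m}{216\,\lambda^2T}\Big).\tag{2}$$

The proof of (2) uses the exchangeable pairs method of Chatterjee [4].

**Proof:** Choose $i$ uniformly and $z'\sim D$, independently of everything else. Let $S'$ be $S$ with $z_i$ replaced by $z'$, and draw the transcript from $P$. Write $G,\Delta$ and $G',\Delta'$ for the outputs and gaps that this transcript gives on $S$ and on $S'$.

Exchanging $z_i$ and $z'$ preserves their joint law. So, for $\theta\ge0$,

$$
\begin{aligned}
\mathbf E[\Delta e^{\theta\Delta}]&=\mathbf E\big[(\ell(G,z')-\ell(G,z_i))\,e^{\theta\Delta}\big]\\
&=\mathbf E\big[\ell(G,z')\,e^{\theta\Delta}-\ell(G',z')\,e^{\theta\Delta'-\Lambda}\big].
\end{aligned}\tag{3}
$$

By Lemma 3.1, the two losses in the last line differ by at most $\rho/3$. By Pinsker's inequality, $P$ and $P'$ are at total variation distance at most $\sqrt{\rho/2}$. Taking $\theta=0$ gives (1).

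For (2), we may assume $\rho\le1$, since $|\Delta|\le1$. Lemma 3.1 gives $|\Delta-\Delta'|\le2\rho/3+1/m\le\rho$. Let $\Lambda_+=\max\{\Lambda,0\}$. Since $ae^{-b}\ge a-b$ for $a\in[0,1]$ and $b\ge0$,

$$\ell(G',z')\,e^{\theta\Delta'-\Lambda}\ge e^{\theta\Delta}\big(\ell(G,z')-\rho/3-\theta\rho-\Lambda_+\big).$$

Let $\mathbf E_\theta$ denote expectation under the tilted law with density $e^{\theta\Delta}/\mathbf E e^{\theta\Delta}$. Then (3) yields

$$\mathbf E_\theta\Delta\le\rho/3+\theta\rho+\mathbf E_\theta\Lambda_+.\tag{4}$$

Put $v=\mathbf E_\theta\Delta-\mathbf E\Delta\ge0$. By Jensen's inequality, the relative entropy of the tilted law is $\theta\,\mathbf E_\theta\Delta-\ln\mathbf Ee^{\theta\Delta}\le\theta v$. The variational formula for relative entropy and Lemma 3.1 give, for all $s>0$,

$$s\,\mathbf E_\theta\Lambda_+\le\theta v+\ln\mathbf Ee^{s\Lambda_+}\le\theta v+\ln2+\rho s(s+1).$$

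Optimizing over $s$,

$$\mathbf E_\theta\Lambda_+\le\rho+2\sqrt{\rho(\theta v+\ln2)}\le\rho+2\sqrt{\rho\ln2}+v/2+2\rho\theta.$$

We substitute this into (4), rearrange, and use (1):

$$\mathbf E_\theta\Delta\le|\mathbf E\Delta|+8\rho/3+4\sqrt{\rho\ln2}+6\rho\theta\le8\sqrt\rho+6\rho\theta.$$

The left side is the derivative of $\ln\mathbf Ee^{\theta\Delta}$, so $\ln\mathbf Ee^{\theta\Delta}\le8\sqrt\rho\,\theta+3\rho\theta^2$. Markov's inequality with $\theta=\tau/(6\rho)$ bounds the upper tail. For the lower tail, replace $\ell$ by $1-\ell$. ∎

## 4 From weak to strong learning

In this section $A$ is $\lambda$-stable with $\lambda\ge1$, $A$ has edge $\gamma\in(0,1]$ for $f$, and $D$ is labeled by $f$. We reach constant error in Section 4.1, and arbitrarily small error in Section 4.2.

### 4.1 The training error of NoisyBoost

**Lemma 4.1** *Run NoisyBoost with $T=\lceil(600/\gamma)^2\rceil$, $\alpha=T^{-1/2}$ and $\sigma=1/20$. Choose $t$ uniformly from $\{0,\dots,T-1\}$. For the loss $\ell=\phi$, we have $\mathbf E\,\mathrm{Err}_S(G_t)\le1/10$. If $m\ge C\lambda^2/\gamma^2$, then $\operatorname{sign}G_t$ has expected error at most $3/20$.*

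**Proof:** Let $\Phi(u)=\int_u^\infty\phi$. Then $\Phi\ge0$, $\Phi(0)=1/2$, and

$$\Phi(u+v)\le\Phi(u)-\phi(u)v+v^2/2.$$

Let $\mu_t=\frac1m\sum_i\phi(u_i^t)$. The edge assumption gives

$$\frac1m\sum_i\phi(u_i^t)\,y_ig_{t+1}(x_i)\ge\gamma\mu_t^2.$$

So the conditional expected change in $\frac1m\sum_i\Phi(u_i)$ during round $t+1$ is at most $-\alpha\gamma\mu_t^2+\alpha^2$. Summing over the rounds,

$$\frac1T\sum_{t<T}\mathbf E\mu_t^2\le\frac{1/2+\alpha^2T}{\alpha\gamma T}\le\frac1{400}.$$

Thus $\mathbf E\mu_t\le1/20$ for a random $t$. Also $\mathbf E|u_i^t-y_iG_t(x_i)|\le\alpha\sigma\sqrt T=1/20$. Since $\phi$ is 1-Lipschitz, the first claim follows.

For $C$ large enough we have $\rho\le1/400$. Applying (1) to the first $t$ rounds gives $\mathbf E\,\mathrm{Err}_D(G_t)\le3/20$. Finally, $\phi(yG_t(x))=1$ whenever $\operatorname{sign}G_t(x)\ne y$. ∎

### 4.2 Filtering

The next lemma is a form of Freund's boosting by filtering [7]. We include a proof because our guarantees hold only in expectation.

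**Lemma 4.2** *Suppose that a procedure, given $k$ independent examples from any distribution labeled by $f$, returns a hypothesis with expected edge at least $\eta\in(0,1]$ on that distribution. Let $\epsilon\le1/2$. Then expected error $\epsilon$ can be reached from $O(k\ln^2(1/\epsilon)/(\eta^2\epsilon))$ examples, by calling the procedure on $O(\ln(1/\epsilon)/\eta^2)$ subsets of them.*

**Proof:** Let $Q\ge2$ be an integer, and set $a=\eta/8$ and $T=\lceil2\ln Q/(a\eta)\rceil$. We maintain weights $V_t(x)$, with $V_0=1$. A point $x$ is *active* in round $t$ if $V_{t-1}(x)<Q$.

In round $t$, draw $2kQ$ fresh examples, and keep each active one with probability $V_{t-1}(x)/Q$. If at least $k$ are kept, run the procedure on the first $k$ to get $h_t$. Otherwise the round *fails*, and $h_t=0$. For active $x$, set

$$V_t(x)=V_{t-1}(x)\big(1+a(\eta-f(x)h_t(x))\big).$$

Other weights are unchanged. The output is $\operatorname{sign}\sum_th_t$.

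Condition on the rounds before $t$, and let $Y=\mathbf E_x[V_{t-1}(x)\,\mathbf 1(x\text{ active})]$. Given their number, the kept examples are independent, with density $V_{t-1}\mathbf 1(\text{active})/Y$ relative to $D$. So the expected increase in $\mathbf E_xV(x)$ is at most $a\eta Y\Pr(\text{fail})$.

The number of kept examples is binomial with mean $2kY$. If $Y>1$, Chebyshev's inequality gives $\Pr(\text{fail})\le2/Y$. Hence $Y\Pr(\text{fail})\le2$ in all cases, and

$$\mathbf E\,V_T(x)\le1+2a\eta T\le2+4\ln Q.$$

We claim that $V_T(x)\ge Q$ for every misclassified $x$. This is clear if $x$ ever becomes inactive. Otherwise, we use $\sum_tf(x)h_t(x)\le0$, and $\ln(1+v)\ge v-v^2$ for $|v|\le1/4$, to get

$$\ln V_T(x)\ge a\eta T-4a^2T=a\eta T/2\ge\ln Q.$$

By Markov's inequality, the expected error is at most $(2+4\ln Q)/Q$. We can therefore take $Q=O(\ln(1/\epsilon)/\epsilon)$. The total number of examples is $2kQT$. ∎

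**Theorem 4.3** *For $\lambda\ge1$, $\gamma\in(0,1]$ and $\epsilon\in(0,1/2]$,*

$$m(\lambda,\gamma,\epsilon)\le\frac{C\ln^2(1/\epsilon)}{\gamma^2\epsilon}\min\Big\{\lambda^2,\frac\lambda\gamma\Big\}.$$

*The bound is attained with $O(\ln(1/\epsilon)/\gamma^2)$ calls to $A$.*

**Proof:** By Lemma 4.1, NoisyBoost satisfies the hypothesis of Lemma 4.2 with $k=O(\lambda^2/\gamma^2)$ and $\eta=1/2$. This gives the first bound.

For the second, run $A$ on the uniform distribution over $k=\lceil4\lambda/\gamma\rceil$ examples. We argue as in [2]. The expected margin at a random training example is at least $\gamma$. Replacing that example with an independent one makes it a test example, and changes the hypothesis by at most $2\lambda/k\le\gamma/2$. So Lemma 4.2 applies with $\eta=\gamma/2$. ∎

## 5 The limits of boosting a stable learner

In Section 5.1 we construct a linear learner that hides its target. In Section 5.2 we magnify its edge. In Section 5.3 we combine copies of the result, and prove our main theorem.

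### 5.1 A linear weak learner

Let $0<\beta\le1/2$, and let $B$ be a finite set. Choose the labels $f(x)$, for $x\in B$, independently and uniformly. Independently of these, let $W$ be a skew-symmetric matrix indexed by $B$, whose entries above the diagonal are independent with density

$$q(t)=2\cos^2(\pi t),\qquad|t|\le1/2.$$

Put $M_{xj}=\beta+W_{xj}$. Then

$$|M_{xj}|\le1,\qquad M_{xj}+M_{jx}=2\beta.\tag{5}$$

For a distribution $p$ on $B$, consider the hypothesis $x\mapsto f(x)\sum_jM_{xj}p_j$. By (5), this rule is 1-stable and has edge exactly $\beta$.

For $I\subseteq B$, the *view from $I$* consists of the labels $f(j)$ for $j\in I$, the entries $M_{ij}$ for $i,j\in I$, and the signed row $(f(x)M_{xj})_{j\in I}$ for each $x\notin I$. It determines the hypothesis above for every $p$ supported on $I$.

**Lemma 5.1** *Suppose $|B|\le1/(160\beta^2)$. Fix $I\subseteq B$ and $x\in B\setminus I$. Any guess for $f(x)$ based on the view from $I$ is wrong with probability at least $1/4$.*

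**Proof:** The label $f(x)$ and the signed row of $x$ are jointly independent of the rest of the view. Given $f(x)$, the entries of that row are independent with density $q(t-f(x)\beta)$, because $q$ is symmetric.

The function $\sqrt q$, extended by zero, is absolutely continuous, and its derivative has squared $L_2$-norm $\pi^2$. Hence

$$\int\big(\sqrt{q(t-\beta)}-\sqrt{q(t+\beta)}\big)^2dt\le4\pi^2\beta^2.$$

This squared Hellinger distance is subadditive over products, and its square root bounds total variation distance. So the two laws of the signed row are at total variation distance at most $2\pi\beta\sqrt{|B|}\le1/2$. ∎

### 5.2 Magnifying the edge

We would like to multiply the linear hypothesis by a large factor $\kappa$. Clipping it to $[-1,1]$ then loses edge at each point $j$ where $(Mp)_j$ is large. But at such a point, by (5), the negative of column $j$ has a positive edge of its own. We use these columns to make up the loss.

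**Lemma 5.2** *Let $M$ satisfy (5). Let $\kappa\ge2$ and $L=\ln(\kappa+1)$, and suppose $144\kappa^2\beta L\le1$. Then we can assign to each distribution $p$ on $B$ a function $g_p:B\to[-1,1]$ such that*

$$|g_p(x)-g_{p'}(x)|\le15\kappa\,\|p-p'\|,\tag{6}$$

$$\sum_xp_x\,g_p(x)\ge\kappa\beta/3.\tag{7}$$

*Moreover, if $p$ is supported on $I$, then the product $f\cdot g_p$ is determined by $p$ and the view from $I$.*

**Proof:** Note that $L\ge1$ and $2\kappa\beta\le1/16$. Write $u_x=\kappa\sum_jM_{xj}p_j$. For an odd function $\chi$, let

$$R_\chi(x)=-\sum_jp_j\,\chi(u_j)\,M_{xj}.$$

By (5),

$$\sum_xp_xu_x=\kappa\beta,\qquad\sum_xp_xR_\chi(x)=\frac1\kappa\sum_jp_j\,\chi(u_j)\,(u_j-2\kappa\beta).\tag{8}$$

We use three continuous odd functions, defined for $u\ge0$ as follows.

- $\psi(u)=\min\{u,1\}$.
- $\chi_1(u)$ is $0$ for $u\le1/2$, is $2u-1$ on $[1/2,1]$, and is $1$ for $u\ge1$.
- $\chi_2(u)$ is $0$ for $u\le1/8$, is $(e^{L(8u-1)}-1)/\kappa$ on $[1/8,1/4]$, and is $1$ for $u\ge1/4$.

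Wherever $\chi_2$ is differentiable, it satisfies

$$|\chi_2'|\le8L\,(|\chi_2|+1/\kappa).\tag{9}$$

Define

$$a(x)=\psi(u_x)+\kappa R_{\chi_1}(x),\qquad b(x)=\frac{R_{\chi_2}(x)}{LZ},\qquad Z=\frac1\kappa+\sum_jp_j|\chi_2(u_j)|.$$

The function $a$ is well behaved only when $p$ puts little weight on large values of $|u|$. We switch it off otherwise. Write $p(|u|>t)$ for the weight of $\{j:|u_j|>t\}$, and let

$$\nu=\inf_{t\ge0}\big\{t+\kappa\,p(|u|>t)\big\},\qquad\zeta=\min\{1,\max\{0,4-8\nu\}\}.$$

If $\zeta>0$, then $\nu<1/2$. If $\zeta<1$, then $\nu>3/8$, and we may take $t=1/4$ in the infimum. Therefore

$$\zeta>0\ \Rightarrow\ p(|u|\ge1/2)\le\frac1{2\kappa},\qquad\zeta<1\ \Rightarrow\ p(|u|>1/4)\ge\frac1{8\kappa}.\tag{10}$$

Our function is

$$g_p=\frac{\zeta a+b}{3}.$$

By (10), $|a|\le3/2$ whenever $\zeta>0$. Also $|R_{\chi_2}|\le Z$, so $|b|\le1$. Thus $|g_p|\le1$.

**Proof of (6):** Moving $p$ a distance $\delta$ changes each $u_x$ by at most $\kappa\delta$, and the weight of any set by at most $\delta$. Replacing $t$ by $t+\kappa\delta$ in the infimum shows that $\nu$ is $2\kappa$-Lipschitz. So $\zeta$ is $16\kappa$-Lipschitz.

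Now move $p$ along a segment at unit speed in $L_1$. All our quantities are Lipschitz along the segment, so it suffices to bound their derivatives almost everywhere. We denote these by dots. Where $\zeta>0$, (10) gives

$$|\dot a(x)|\le\kappa+\kappa\big(1+2\kappa\,p(|u|\ge1/2)\big)\le3\kappa.$$

There, the derivative of $\zeta a(x)$ is at most $16\kappa\cdot\frac32+3\kappa=27\kappa$ in absolute value. On the set where $\zeta=0$ the product vanishes, so its derivative is zero almost everywhere on that set.

By (9), both $|\dot R_{\chi_2}(x)|$ and $|\dot Z|$ are at most $1+8L\kappa Z\le9L\kappa Z$. Hence $|\dot b(x)|\le18\kappa$. Altogether, $|\dot g_p(x)|\le15\kappa$. □

**Proof of (7):** For every real $u$,

$$\psi(u)+\chi_1(u)(u-2\kappa\beta)\ge u.$$

Indeed, the second term is always nonnegative, which settles the case $u\le1$. For $u>1$, the left side is $1+u-2\kappa\beta$. By (8), we conclude that $\sum_xp_xa(x)\ge\kappa\beta$.

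Since $\chi_2$ vanishes on $[-1/8,1/8]$, we have $\chi_2(u)(u-2\kappa\beta)\ge|\chi_2(u)|/16$. By (8) again,

$$\sum_xp_xb(x)\ge\frac{Z-1/\kappa}{16\kappa LZ}\ge0.$$

This proves (7) when $\zeta=1$. When $\zeta<1$, (10) gives $Z\ge9/(8\kappa)$. The last display is then at least $1/(144\kappa L)\ge\kappa\beta$, and the contribution of $\zeta a$ is nonnegative. □

Finally, suppose $p$ is supported on $I$. The numbers $\zeta$, $Z$ and $u_j$ for $j\in I$ depend only on $p$ and on the entries of $M$ in $I\times I$. Given these numbers, $g_p(x)$ is an odd function of the row $(M_{xj})_{j\in I}$. So $f(x)g_p(x)$ is the same function of the signed row, which the view determines for every $x$. ∎

### 5.3 Main theorem

**Theorem 5.3** *Let $\lambda\ge1$, $0<\gamma\le\gamma_0$ and $0<\epsilon\le1/16$. There is a finite set $\mathcal X$ with the following property. For every booster that uses*

$$m\le\frac{c}{\gamma^2\epsilon}\min\Big\{\lambda^2,\frac{\lambda}{\gamma\ln(1/\gamma)}\Big\}$$

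*examples, there exist a target $f$, a distribution $D$ labeled by $f$, and a $\lambda$-stable learner with edge $\gamma$ for $f$, on which the booster has expected error at least $3\epsilon$.*

**Proof:** Set

$$\kappa=\min\Big\{2\lambda,\ \frac1{36000\,\gamma\ln(1/\gamma)}\Big\},\qquad\beta=\frac{248\gamma}{\kappa},\qquad r=\Big\lfloor\frac{2\lambda}\kappa\Big\rfloor,\qquad N=\Big\lfloor\frac1{160\beta^2}\Big\rfloor.$$

For $\gamma_0$ small enough, we have $\kappa\ge2$, $\kappa+1\le1/\gamma$ and $N\ge1$. It follows that $144\kappa^2\beta\ln(\kappa+1)\le1$, so Lemma 5.2 applies. Also $r\ge\lambda/\kappa$ and $N\ge1/(320\beta^2)$, so

$$rN=\Omega(\lambda\kappa/\gamma^2).\tag{11}$$

Let $\mathcal X$ consist of disjoint blocks $B_1,\dots,B_r$ of size $N$, and one further point $x_0$ with $f(x_0)=1$. Independently on each block, choose $f$ and $M$ as in Section 5.1. Let $g^k$ be the map given by Lemma 5.2 on $B_k$.

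Our learner looks only at the marginal of its input $p$ on $\mathcal X$. Let $\mu_k$ be the weight of $B_k$, and let $p^k$ be the conditional distribution on $B_k$. Put $h_p(x_0)=1$, and

$$h_p(x)=\frac1{62}\,f(x)\,\min\{1,r\mu_k\}\;g^k_{p^k}(x)\qquad(x\in B_k),$$

with $h_p(x)=0$ if $\mu_k=0$.

By Lemma 2.3 and (6), this learner is stable with constant $r(1+30\kappa)/62\le r\kappa/2\le\lambda$. To bound its edge, we use (7) and the inequality $\mu\min\{1,r\mu\}\ge\mu-1/(4r)$. On any $p$ labeled by $f$, the edge is at least

$$p(x_0)+\frac{\kappa\beta}{186}\sum_{k=1}^r\Big(\mu_k-\frac1{4r}\Big)\ \ge\ \frac{\kappa\beta}{186}\cdot\frac34\ =\ \gamma.$$

Both properties hold for every outcome of our random choices.

Let $D$ spread weight $16\epsilon$ uniformly over the blocks, and put the rest on $x_0$. By (11), for $c$ small enough we have $m\le rN/(64\epsilon)$. Each point of each block is then absent from the training set with probability at least $3/4$.

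Condition on the training instances, which are independent of $f$ and the matrices. Let $I$ be the set of these instances. By Lemma 5.2, the training labels and the answers to *all* permitted calls are determined by the views from $I\cap B_1,\dots,I\cap B_r$. The blocks are independent. So, by Lemma 5.1, the booster errs on each absent point of a block with probability at least $1/4$.

The expected error, averaged over our construction, is thus at least $16\epsilon\cdot\frac34\cdot\frac14=3\epsilon$. Some fixed target and learner attain this average. ∎

Theorems 4.3 and 5.3 together give our main result.

**Theorem 5.4** *For all $\lambda\ge1$, $0<\gamma\le\gamma_0$ and $0<\epsilon\le1/16$,*

$$
\frac{c}{\gamma^2\epsilon}\min\Big\{\lambda^2,\frac{\lambda}{\gamma\ln(1/\gamma)}\Big\}
\ \le\ m(\lambda,\gamma,\epsilon)\ \le\
\frac{C\ln^2(1/\epsilon)}{\gamma^2\epsilon}\min\Big\{\lambda^2,\frac{\lambda}{\gamma}\Big\}.
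$$

*In particular, for fixed $\epsilon$, we have $m(\lambda,\gamma,\epsilon)=\Theta(\lambda^2/\gamma^2)$ whenever $\lambda\le1/(\gamma\ln(1/\gamma))$.*

**Note 5.5** The sample size $\lambda^2T$ in Theorem 3.2 cannot be improved in general. Take $\lambda\le1/(\gamma\ln(1/\gamma))$ and the parameters of Lemma 4.1, so that $T=\Theta(1/\gamma^2)$. Let $m$ be a small constant times $\lambda^2T$. By Theorem 5.3 with $\epsilon=1/16$, there is an instance on which the expected true loss at a random round is at least $3/16$. The expected training loss is at most $1/10$. So, at some round $t<T$, the expected gap exceeds $1/12$.

**Note 5.6** The lower bound depends on the requirement that calls be supported on the training set. Suppose a procedure may also give $A$ the test instance, and may try every labeling. It can then list the labelings of these instances for which $A$ has edge $\gamma$ on the uniform distribution over every nonempty subset. On $d$ randomly labeled points, a $\lambda$-stable learner has expected edge at most $\lambda/d$. So the list has VC dimension at most $\lambda/\gamma$. The one-inclusion predictor [10], whose expected error on a class of VC dimension $d$ is $O(d/m)$, then needs only $O(\lambda/(\gamma\epsilon))$ examples. This is the analogue of an observation in [1]. It makes exponentially many calls to $A$ for each prediction.

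## 6 Conclusions

Stability of the weak learner is enough for a generalization bound with the same linear dependence on the number of rounds that VC theory gives, provided the booster perturbs its margins. No weakness assumption is needed. Our results also say which booster to use with a given stable learner: noisy reweighting when $\lambda\le1/\gamma$, and filtering otherwise. Up to logarithmic factors, no other booster in our model does better in the worst case.

Two gaps remain. The first is the factor $\ln(1/\gamma)$ for large $\lambda$, which enters through the steep function $\chi_2$ in Lemma 5.2. The second is the factor $\ln^2(1/\epsilon)$, which comes from filtering. We have not determined whether either is necessary.
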